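# A Pairwise Path to Minimax Optimal Fitted Distributional Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional off-policy evaluation (OPE) asks for the return distribution of a policy, given transitions logged under another policy. Hong, Wang, Qi and Wong showed that fitted distributional evaluation (FDE), which repeatedly minimizes a functional Bregman divergence, converges under completeness, coverage and an entropy bound of order $\epsilon^{-\alpha}$ with $\alpha<2$. For $d$-dimensional returns with $r$ moments, their Wasserstein-1 rate is $N^{-1/(4(d+1)r/(r-1)+\alpha)}$, up to logarithms. We show that the minimax rate in Wasserstein-$p$ distance is $N^{-1/(\kappa+\alpha)}$, where $\kappa=\max\{2p,\,pr/(r-p)\}$, for every $d\ge1$, $\alpha>0$ and $r>p\ge1$. It is attained by a pairwise variant of FDE. The analysis covers every separable metric with the three properties used by Hong et al., reuses the data across iterations, and allows misspecification. We also show that a change of method is necessary: if $\alpha d>4p^2$, every Bregman divergence chosen independently of the model makes FDE polynomially suboptimal.

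## 1 Introduction

In reinforcement learning (RL), a policy is judged by its return, the discounted sum of its rewards. Distributional RL [2] studies the law of the return rather than its mean alone. This is especially useful when rewards are vector-valued or have heavy tails. These are also cases in which the available statistical guarantees are weak.

This paper concerns distributional OPE with function approximation. For tabular problems with scalar returns, sharp rates are known [e.g., 7, 17]. Beyond the tabular case, Wu, Uehara and Sun [20] analyzed an iterative likelihood method. Hong, Wang, Qi and Wong [8] developed the general FDE framework, which is our starting point. More recently, Kuang et al. [9] treated scalar returns by deep quantile regression under Hölder smoothness, and Mohammadi et al. [14] treated vector returns by Matérn embeddings on a Sobolev class. Outside RL, Park et al. [16] found minimax Wasserstein rates for Hölder families of conditional laws on a cube, and Kunkel et al. [10] studied distributional regression under scoring rules. To our knowledge, the bounds of [8] remain the best available for multivariate or unbounded returns when the model is restricted only by its entropy and moments.

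The main theorem of [8] (Theorem 3.4 there) gives the rate $N^{-\delta'/(2(l-1)+\alpha)}$ from $N$ transitions, up to logarithms. The parameters $l\ge2$ and $\delta'\le1$ measure the mismatch between the divergence that is minimized and the metric in which the error is reported. The mismatch can be severe. For the Wasserstein-1 metric, a parametric model, $d=3$ and $r=2$, the rate in Table 2 of [8] is $N^{-1/32}$. We obtain $N^{-1/2}$ in this case, again up to logarithms. Directly minimizing the Wasserstein distance to sampled backups is not a remedy, because the sample objective is biased [3]. We instead compare candidates two at a time, using a statistic tailored to each pair.

We make three contributions.

1. *A convergence theorem without metric mismatch.* For every separable metric that is scale-sensitive, location-insensitive and $q$-convex, pairwise FDE has rate $N^{-1/(\kappa+\alpha)}$ with $\kappa=\max\{2q,\,qr/(r-q)\}$. The bound is nonasymptotic, holds for all $\alpha>0$, and has no logarithmic factor in $N$. It covers data reuse and inherent Bellman error, both left open in [8]. See Section 3.1.
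2. *The minimax Wasserstein rate.* For Wasserstein-$p$ metrics, the exponent does not involve the dimension, and no estimator improves it. See Corollary 3.7 and Theorem 3.8.
3. *A limit of the Bregman framework.* We prove a lower bound that holds for every functional Bregman divergence, with no smoothness assumption on it. See Theorem 3.9.

The results are statistical. Our estimator searches over a net of the model and is not computationally efficient in general.

## 2 Pairwise fitted distributional evaluation in off-policy settings

Consider a Markov decision process with a standard Borel state-action space $\mathcal X=\mathcal S\times\mathcal A$, discount factor $\gamma\in(0,1)$ and target policy $\pi$. Rewards lie in $\mathbb R^d$. The upper bounds hold unchanged in any separable Banach space. The data $O_i=(X_i,R_i,S_i')$, $i\le N$, are i.i.d. Here $X_i\sim\rho$, and $(R_i,S_i')$ is drawn from the transition kernel at $X_i$. The target $\Upsilon_\pi$ maps $x$ to the law of the return from $x$ under $\pi$. With $P^\pi$ the state-action kernel of $\pi$, errors are averaged under the occupancy distribution of [8], normalized as

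$$d_\pi=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}\rho(P^\pi)^h .$$

Let $g_{y,\gamma}(z)=y+\gamma z$. The Bellman backup and the Bellman operator are

$$\Psi_\pi(R,S',\Upsilon)=\int (g_{R,\gamma})_\#\Upsilon(S',a')\,\mathrm d\pi(a'|S'),\qquad \mathcal T^\pi\Upsilon(x)=\mathbb E\{\Psi_\pi(R,S',\Upsilon)\mid X=x\}.$$

The expectation of a random law always means its mixture.

Let $\mathcal P$ be a convex set of laws that is closed under these push-forwards, and let $\mathcal M\subseteq\mathcal P^{\mathcal X}$ be the model. We equip $\mathcal P$ with a separable metric $\eta$ for which the evaluations $\mu\mapsto\mu(E)$ are Borel. We assume that $\Upsilon_\pi$, the members of $\mathcal M$, their backups and their Bellman images are Borel maps into $\mathcal P$.

### 2.1 FDE and its error bound

As in [8], we work with metrics satisfying (S-L-C), for some $q\ge1$ and $c>1/(2q)$. We use these properties in the following form.

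- **(S-L)** $\eta\big((g_{y,\gamma})_\#P,(g_{y,\gamma})_\#Q\big)\le\gamma^c\eta(P,Q)$.
- **(C)** $\eta^q(\mathbb E\Psi_1,\mathbb E\Psi_2)\le\mathbb E\,\eta^q(\Psi_1,\Psi_2)$ for random elements $\Psi_1,\Psi_2$ of $\mathcal P$ whose mixtures lie in $\mathcal P$.

The Wasserstein metric $\mathbb W_p$ satisfies them with $c=1$ and $q=p$; see [18, Theorem 4.8] for (C). For a distribution $\nu$ on $\mathcal X$, define

$$\bar\eta_\nu(\Upsilon,\Upsilon')=\big[\mathbb E_{X\sim\nu}\,\eta^{2q}(\Upsilon(X),\Upsilon'(X))\big]^{1/(2q)} .$$

With $\zeta=\gamma^{c-1/(2q)}$, every sequence in $\mathcal M$ satisfies

$$\bar\eta_{d_\pi}(\Upsilon_T,\Upsilon_\pi)\le\sum_{t=1}^T\zeta^{T-t}\,\bar\eta_{d_\pi}(\Upsilon_t,\mathcal T^\pi\Upsilon_{t-1})+\zeta^T\bar\eta_{d_\pi}(\Upsilon_0,\Upsilon_\pi).\tag{1}$$

This inequality is due to [8], building on [20]. Appendix A.1 recalls the proof.

FDE controls the summands in (1) by choosing

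$$\Upsilon_t\in\arg\min_{\Upsilon\in\mathcal M}\sum_i\mathfrak d\big(\Upsilon(X_i),\Psi_\pi(R_i,S_i',\Upsilon_{t-1})\big).\tag{2}$$

The sum runs over the observations assigned to iteration $t$. The discrepancy $\mathfrak d$ is a functional Bregman divergence:

$$\mathfrak d(P,Q)=\Phi(Q)-\Phi(P)-\int\Phi^*(P)\,\mathrm d(Q-P),\tag{3}$$

where $\Phi$ is real-valued and strictly convex, and $\Phi^*(P)$ is a subgradient at $P$.

### 2.2 Witnesses

The minimization (2) depends only on the differences $\mathfrak d(P,\mu)-\mathfrak d(Q,\mu)$. These are antisymmetric in $(P,Q)$, and they behave well when $\mu$ is averaged. We keep these two features and drop the requirement that the comparison be a difference of losses.

**Definition 2.1 (Witness).** A witness for $\eta$ is a Borel function $f:\mathcal P^3\to\mathbb R$ with the following properties.

- **(W1)** $f(P,Q;\mu)=-f(Q,P;\mu)$.
- **(W2)** If $\Psi$ is a random element of $\mathcal P$ with $\mathbb E\Psi\in\mathcal P$ and $\mathbb E\eta^q(P,\Psi)<\infty$, then
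$$\mathbb Ef(P,Q;\Psi)\le5^q\eta^q(P,\mathbb E\Psi)-\eta^q(P,Q).$$

The right side of (W2) involves the distance from $P$ to the *mean* backup. This distance can be small even when each sampled backup is far from $P$. Applying (W2) to a constant $\Psi$ and using (W1) gives

$$|f(P,Q;\mu)|\le5^q\max\{\eta^q(P,\mu),\eta^q(Q,\mu)\}.\tag{4}$$

**Theorem 2.2.** *Every separable metric satisfying (C) has a witness.*

See Appendix A.2 for the proof. For $\mathbb W_1$, the underlying formula is $2\int\phi\,\mathrm d\mu-\int\phi\,\mathrm d(P+Q)$, where $\phi$ is 1-Lipschitz and $\int\phi\,\mathrm d(Q-P)=\mathbb W_1(P,Q)$. Appendix A.3 gives the formula for $\mathbb W_p$.

### 2.3 Pairwise FDE algorithm

Fix a witness $f$, a finite set $\mathcal M_0\subseteq\mathcal M$ and a level $\delta_0\in(0,1)$. For $\Upsilon,\Upsilon',\tilde\Upsilon\in\mathcal M_0$, define

$$Y_i=\eta^q\big(\Upsilon(X_i),\Upsilon'(X_i)\big)\cdot f\big(\Upsilon(X_i),\Upsilon'(X_i);\Psi_\pi(R_i,S_i',\tilde\Upsilon)\big).\tag{5}$$

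Let $B$ be the smallest odd integer with $B\ge8\log(|\mathcal M_0|^3/\delta_0)$. Form $B$ disjoint blocks of $\lfloor N/B\rfloor$ observations. Let $\hat F(\Upsilon,\Upsilon'\mid\tilde\Upsilon)$ be the median of the block averages of the $Y_i$. Starting from any $\Upsilon_0\in\mathcal M_0$, *pairwise FDE* iterates

$$\Upsilon_t\in\arg\min_{\Upsilon\in\mathcal M_0}\ \max_{\Upsilon'\in\mathcal M_0}\hat F(\Upsilon,\Upsilon'\mid\Upsilon_{t-1}).\tag{6}$$

The same blocks are used in every iteration. In the degenerate case $B>N$, we set $\Upsilon_t=\Upsilon_0$. If (5) is replaced by a difference of Bregman divergences and $B=1$, then (6) reduces to (2) on $\mathcal M_0$.

**Remark 2.3.** The selection rule has classical origins. Estimation by pairwise tests on a net is due to Le Cam [11] and Birgé [4]. The closest construction is Baraud's $\ell$-estimation [1]. It uses antisymmetric statistics with a mean inequality similar to (W2), and it covers total variation and a Wasserstein-1 loss. Median-of-means tournaments and their min-max form come from [12, 13]. Our additions are a witness for every convex metric with distribution-valued observations, its weighted use (5) in a Bellman iteration, and the resulting sharp rates.

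## 3 Theoretical results

Throughout, $\eta$ satisfies (S-L-C).

**Assumption 3.1 (Moment).** There are $r>q$ and $\sigma<\infty$ such that, for all $x\in\mathcal X$ and $\Upsilon,\tilde\Upsilon\in\mathcal M$,

$$\mathbb E\big\{\eta^r\big(\Upsilon(x),\Psi_\pi(R,S',\tilde\Upsilon)\big)\mid X=x\big\}\le\sigma^r.$$

**Assumption 3.2 (Coverage).** For all $\Upsilon,\tilde\Upsilon\in\mathcal M$,

$$\bar\eta_{d_\pi}^{2q}(\Upsilon,\mathcal T^\pi\tilde\Upsilon)\le C_{\rm cover}\,\bar\eta_\rho^{2q}(\Upsilon,\mathcal T^\pi\tilde\Upsilon).$$

An $\epsilon$-net is a subset of $\mathcal M$ that comes within $\epsilon$ of every member of $\mathcal M$ in the metric $\sup_x\eta$. Let $\mathcal N(\epsilon)$ be the size of a smallest one.

**Assumption 3.3 (Completeness and entropy).** We have $\mathcal T^\pi\mathcal M\subseteq\mathcal M$. For some $\alpha>0$, we have $\log\mathcal N(\epsilon)\le C_{\rm met}\,\epsilon^{-\alpha}$ for all $\epsilon>0$.

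For $q=1$, Assumption 3.2 is the coverage condition of [8] with $\eta$ as the surrogate metric. It holds for every metric if $d_\pi\le C_{\rm cover}\,\rho$. The exponent that governs our rates is

$$\kappa=\max\Big\{2q,\ \frac{qr}{r-q}\Big\}.$$

### 3.1 General metric under a possibly misspecified model

The first result does not need completeness. Following [15], define the inherent Bellman error

$$\xi(\mathcal M_0)=\max_{\tilde\Upsilon\in\mathcal M_0}\min_{\Upsilon\in\mathcal M_0}\bar\eta_\rho(\Upsilon,\mathcal T^\pi\tilde\Upsilon).$$

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta_0$, pairwise FDE satisfies, for all $T$ simultaneously,*

$$\bar\eta_{d_\pi}(\Upsilon_T,\Upsilon_\pi)\le\frac{C_{\rm cover}^{1/(2q)}}{1-\zeta}\Big\{8\,\xi(\mathcal M_0)+280\,\sigma\Big(\frac BN\Big)^{1/\kappa}\Big\}+\zeta^T\bar\eta_{d_\pi}(\Upsilon_0,\Upsilon_\pi).$$

Choosing $\mathcal M_0$ to be a net gives our main upper bound.

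**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 hold, and let $\mathcal M_0$ be a smallest $N^{-1/(\kappa+\alpha)}$-net. With probability at least $1-\delta_0$, for all $T$,*

$$\bar\eta_{d_\pi}(\Upsilon_T,\Upsilon_\pi)\le\frac{C\,C_{\rm cover}^{1/(2q)}}{1-\zeta}\Big\{\big(1+\sigma C_{\rm met}^{1/\kappa}\big)N^{-\frac1{\kappa+\alpha}}+\sigma\Big(\frac{\log(e/\delta_0)}N\Big)^{\frac1\kappa}\Big\}+\zeta^T\bar\eta_{d_\pi}(\Upsilon_0,\Upsilon_\pi),$$

*where $C$ is a universal constant.*

The proofs are in Appendix B. No surrogate metric is needed, and neither are the sub-Gaussian, curvature and consistency conditions of [8]. A surrogate can still be used, which gives a direct comparison with the main theorem of [8].

**Corollary 3.6.** *Let $m$ be a separable metric on $\mathcal P$ that meets the measurability conventions above and satisfies (C) with exponent 1. Suppose that $\eta\le C_{\rm surr}\,m^\delta+\epsilon_0$, and that Assumptions 3.1–3.3 hold with $(m,1,2)$ in place of $(\eta,q,r)$. Run the method of Theorem 3.5 with $m$. With probability at least $1-\delta_0$, for all $T$,*

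$$\bar\eta_{d_\pi}(\Upsilon_T,\Upsilon_\pi)\le\frac{C'N^{-\delta'/(2+\alpha)}+\epsilon_0}{1-\zeta}+\zeta^T\bar\eta_{d_\pi}(\Upsilon_0,\Upsilon_\pi),$$

*where $\delta'=\min\{\delta,1/q\}$ and $C'$ does not depend on $N$ or $T$.*

This is the bound of [8, Theorem 3.4] with the best value $l=2$, without the logarithm, and for all $\alpha>0$. The convexity requirement holds for the surrogates used with that theorem: $\mathbb W_1$, maximum mean discrepancies (MMD), and the $L_2$ distance between densities.

### 3.2 Wasserstein metric under a moment condition

Let $\mathcal P$ be the set of laws with a finite $p$-th moment, and let $\eta=\mathbb W_p$, so that $q=p$. We write $\overline{\mathbb W}_{p,d_\pi}$ for $\bar\eta_{d_\pi}$; it is denoted $\overline{\mathbb W}_{p,d_\pi,p}$ in [8]. Put

$$M_r=\sup_{\Upsilon\in\mathcal M}\sup_x\big(\mathbb E_{Z\sim\Upsilon(x)}\|Z\|^r\big)^{1/r}.$$

**Corollary 3.7.** *Suppose Assumptions 3.2 and 3.3 hold for $\mathbb W_p$, and $M_r<\infty$ for some $r>p$. For the method of Theorem 3.5, with probability at least $1-\delta_0$ and for all $T\ge2\log N/(1-\gamma)$,*

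$$\overline{\mathbb W}_{p,d_\pi}(\Upsilon_T,\Upsilon_\pi)\le\frac{C\,C_{\rm cover}^{1/(2p)}}{1-\gamma}\Big\{\big(1+M_rC_{\rm met}^{1/\kappa}\big)N^{-\frac1{\kappa+\alpha}}+M_r\Big(\frac{\log(e/\delta_0)}N\Big)^{\frac1\kappa}\Big\}+\frac{2M_r}N .$$

*Here $C$ is universal. In particular, it does not depend on $d$.*

Table 1 compares the exponents. In its first row, our assumptions are a subset of those in [8, Corollary B.3], which also requires sub-Gaussian rewards and $\alpha<2$.

For the other rows, [8] bounds the entropy in a surrogate $m$ with $\mathbb W_p\le C_{\rm surr}m^\delta$. Such a model has $\mathbb W_p$-entropy exponent $\alpha/\delta$, which we substitute into Corollary 3.7. Coverage is then needed in $\mathbb W_p$ instead of $m$. A bounded density ratio implies both versions.

**Table 1.** Each of the last two columns lists $a$, where the rate is $N^{-1/a}$, so smaller is better. The rates of [8] carry additional logarithms and require $\alpha<2$. Here $\delta_1=\frac{2(r-p)}{(d+2r)p}$.

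| Method in [8, Table 2] | Error metric | $\delta$ | Hong et al. [8] | Pairwise FDE |
|---|---|---|---|---|
| Energy | $\mathbb W_1$, $r$ moments | $1$ | $\frac{4(d+1)r}{r-1}+\alpha$ | $\max\{2,\frac r{r-1}\}+\alpha$ |
| PDF-$L_2$ | $\mathbb W_p$, $r$ moments | $\delta_1$ | $\frac{(d+2r)p}{r-p}+\frac\alpha{\delta_1}$ | $\kappa+\frac\alpha{\delta_1}$ |
| Matérn | $\mathbb W_p$, $r$ moments | $\delta_1/2$ | $\frac{2(d+2r)p}{r-p}+\frac{2\alpha}{\delta_1}$ | $\kappa+\frac{2\alpha}{\delta_1}$ |
| Coulomb | $\mathbb W_p$, bounded | $1/p$ | $\frac{16p}{6-\alpha}$ | $p(2+\alpha)$ |
| Cramér | $\mathbb W_p$, bounded | $1/p$ | $p(2+\alpha)$, only $d=1$ | $p(2+\alpha)$, all $d$ |

The exponent is strictly better in the first four rows. We do not claim a better exponent for the remaining rows of [8, Table 2].

For a complete parametric model with $\log\mathcal N(\epsilon)\le D\log(e/\epsilon)$ for $\epsilon\le 1$, Theorem 3.4 with a $1/N$-net gives the rate $(D\log N/N)^{1/\kappa}$. For the linear quadratic regulator with unbounded noise studied in [8], this improves the $\mathbb W_1$ guarantee from $N^{-1/8}$ to $N^{-1/2}$, up to logarithms. Finite noise variance suffices.

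### 3.3 Lower bounds

Fix $d\ge1$, $r>p\ge1$, $\alpha>0$ and $\gamma\in(0,1)$. A *problem* consists of a Markov decision process, $\pi$, $\rho$ and $\mathcal M$. Let $\mathfrak I$ be the class of problems that satisfy the hypotheses of Corollary 3.7 with $M_r\le1$ and $C_{\rm cover}=C_{\rm met}=1$.

**Theorem 3.8.** *There is $c_*>0$ such that, for all large $N$,*

$$\inf_{\hat\Upsilon}\ \sup_{\mathfrak I}\ \mathbb P\Big\{\overline{\mathbb W}_{p,d_\pi}(\hat\Upsilon,\Upsilon_\pi)\ge c_*N^{-1/(\kappa+\alpha)}\Big\}\ge\frac17 .$$

*The infimum is over all estimators, which may use $\pi$, $\rho$ and $\mathcal M$.*

Together with Corollary 3.7, this shows that the minimax rate over $\mathfrak I$ is exactly $N^{-1/(\kappa+\alpha)}$. The guiding question of [8] is how to choose $\mathfrak d$ in (2), so it is natural to ask whether some choice attains this rate.

Call a functional Bregman divergence *admissible* if its domain is convex, is closed under scaling by $\gamma$, and contains laws arbitrarily $\mathbb W_r$-close to every point mass in the unit ball. Examples of such domains are the finitely supported laws and the finite Gaussian mixtures. Thus divergences that require densities, such as Kullback–Leibler, are included.

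**Theorem 3.9.** *There are $c_*>0$ and $n_0$, depending only on $(d,p,\alpha,\gamma)$, with the following property. For every $n\ge n_0$ and every admissible $\mathfrak d$, there is a problem in $\mathfrak I$ on which FDE (2), using $n$ observations in its last iteration, satisfies*

$$\overline{\mathbb W}_{p,d_\pi}(\Upsilon_T,\Upsilon_\pi)\ge c_*\,n^{-\frac{d+2p}{2(pd+\alpha d+\alpha p)}}$$

*with probability at least $0.9$. This holds for any $T\ge1$, any $\Upsilon_0\in\mathcal M$ and any choice of minimizers.*

The exponent here is smaller than $1/(2p+\alpha)$ exactly when $\alpha d>4p^2$. In that regime, and for $r\ge2p$, FDE is polynomially suboptimal, with or without data splitting. For $p=1$ and $d\to\infty$, the exponent tends to $1/(2+2\alpha)$, whereas pairwise FDE has exponent $1/(2+\alpha)$. The constants do not depend on $\mathfrak d$, so tuning a bandwidth with the sample size does not help.

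For a fixed kernel, the loss already appears in finite models.

**Proposition 3.10.** *Let $\mathfrak d$ be the squared MMD of a fixed kernel that is bounded on the unit ball and separates point masses. There is $c_*>0$ such that, for all large $n$, some problem in $\mathfrak I$ with $|\mathcal M|=4$ has the following property. FDE with $n$ observations in its last iteration has error at least $c_*n^{-1/d}$ with probability at least $1/7$.*

Thus an exponent of order $1/d$ for Energy FDE is a property of the algorithm and cannot be removed by a sharper analysis. The three lower bounds are proved in Appendix C. The overfitting mechanism in Theorem 3.9 resembles known counterexamples for minimum contrast estimators [4, 5]. Here it applies to all admissible divergences at once, and it occurs for some $\alpha<2$ whenever $d>2p^2$.

## 4 Discussion

Convexity of the error metric was used in [8] to obtain a contraction. Theorem 2.2 shows that it also supplies the statistic needed to fit each Bellman update. This removes the conversion between a divergence and a metric, which was the source of the dimension in the earlier exponents.

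Several limitations remain. First, the net $\mathcal M_0$ is typically exponentially large, whereas FDE can be trained by gradient methods. We do not have an efficient algorithm with the same guarantee. Second, optimality is in the worst case over models with a given entropy. A particular model may allow faster rates, and $\alpha$ itself may grow with $d$. Third, we do not claim that the dependence on $\gamma$ or $C_{\rm cover}$ is sharp. Finally, Theorem 3.9 fixes the divergence before the model. It does not rule out divergences designed for a given model, and it does not settle the case $\alpha d\le4p^2$.

## Appendix A. Proofs for Section 2

### A.1 Proof of (1)

By (C) and (S-L),

$$\eta^q(\mathcal T^\pi\Upsilon(x),\mathcal T^\pi\Upsilon'(x))\le\gamma^{cq}\int\eta^q(\Upsilon(x'),\Upsilon'(x'))\,P^\pi(\mathrm dx'|x).$$

Square this inequality, apply Jensen's inequality, and integrate over $d_\pi$. Since $\gamma\,d_\pi P^\pi\le d_\pi$, we obtain $\bar\eta_{d_\pi}(\mathcal T^\pi\Upsilon,\mathcal T^\pi\Upsilon')\le\zeta\,\bar\eta_{d_\pi}(\Upsilon,\Upsilon')$. Now (1) follows by induction from the triangle inequality and $\mathcal T^\pi\Upsilon_\pi=\Upsilon_\pi$. ∎

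### A.2 Proof of Theorem 2.2

We first construct an affine comparison by a standard Hahn–Banach sandwich argument. It need not be measurable, so we then discretize its arguments.

**Step 1: An affine comparison.** Fix $P,Q$ and put $\Delta=\eta(P,Q)$. Define

$$U(\mu)=2^q\eta^q(P,\mu)-\Delta^q,\qquad L(\mu)=\Delta^q-2^q\eta^q(Q,\mu).$$

By (C), $U$ is convex and $L$ is concave. Moreover $L\le U$, because $\Delta^q\le2^{q-1}\{\eta^q(P,\mu)+\eta^q(Q,\mu)\}$.

Since $\mathcal P$ is convex, $V=\{t(\mu-\nu):t>0,\ \mu,\nu\in\mathcal P\}$ is a vector space. For $h\in V$, let

$$S(h)=\inf\big\{t\,(U(\mu)-L(\nu)):\ t>0,\ \mu,\nu\in\mathcal P,\ h=t(\mu-\nu)\big\}.$$

Representations of $h_1$ and $h_2$ combine into one of $h_1+h_2$: take $t=t_1+t_2$ and mix with weights $t_j/t$. By convexity and concavity, its value is at most the sum of the two values. Every representation of $0$ has $\mu=\nu$, and hence a nonnegative value. Combining with a fixed representation of $-h$ therefore shows that $S(h)>-\infty$. Thus $S$ is finite, subadditive and positively homogeneous.

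By the Hahn–Banach theorem, there is a linear functional $\Lambda\le S$ on $V$. It satisfies

$$L(\nu)-\Lambda(\nu-P)\le U(\mu)-\Lambda(\mu-P)\quad\text{for all }\mu,\nu\in\mathcal P.$$

Choose a constant $b$ between the supremum of the left side and the infimum of the right side. Then $a_{P,Q}(\mu)=b+\Lambda(\mu-P)$ is affine, and

$$\Delta^q-2^q\eta^q(Q,\mu)\le a_{P,Q}(\mu)\le2^q\eta^q(P,\mu)-\Delta^q.\tag{7}$$

The function $-a_{Q,P}$ also satisfies (7). Replacing $a_{P,Q}$ by $(a_{P,Q}-a_{Q,P})/2$, we may assume that $a_{P,Q}=-a_{Q,P}$.

**Step 2: Discretization.** Let $(\mu_j)$ be dense in $\mathcal P$. Set $f(P,P;\cdot)=0$. For $P\ne Q$, put $\iota=\Delta/20$, and let $[\mu]$ be the first $\mu_j$ with $\eta(\mu,\mu_j)<\iota$. Define

$$f(P,Q;\mu)=2\,(10/9)^q\,a_{[P],[Q]}([\mu]).$$

The three indices are Borel functions of $(P,Q,\mu)$, so $f$ is Borel. Since $\iota$ is symmetric in $P$ and $Q$, (W1) holds.

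**Step 3: Verification of (W2).** The case $P=Q$ is trivial. Otherwise, write $a=a_{[P],[Q]}$ and $\xi=\eta(P,\mathbb E\Psi)$. Let $\Psi_n=[\Psi]$ if $[\Psi]\in\{\mu_1,\dots,\mu_n\}$, and let $\Psi_n=P$ otherwise. As $\Psi_n$ takes finitely many values, $\mathbb E\Psi_n\in\mathcal P$ and $\mathbb Ea(\Psi_n)=a(\mathbb E\Psi_n)$.

By (7) and $\mathbb E\eta^q(P,\Psi)<\infty$, the variable $a([\Psi])$ is integrable. Dominated convergence and (C) give

$$\mathbb Ea(\Psi_n)\to\mathbb Ea([\Psi]),\qquad\limsup_n\eta^q(\mathbb E\Psi,\mathbb E\Psi_n)\le\limsup_n\mathbb E\eta^q(\Psi,\Psi_n)\le\iota^q.$$

Apply (7), for the pair $([P],[Q])$, at $\mu=\mathbb E\Psi_n$, and let $n\to\infty$. We obtain

$$\begin{aligned}\mathbb Ea([\Psi])&\le2^q(\xi+2\iota)^q-(\Delta-2\iota)^q=(2\xi+\Delta/5)^q-(9\Delta/10)^q\\&\le\tfrac12(4\xi)^q+\tfrac12(2\Delta/5)^q-(9\Delta/10)^q\le\tfrac12(4\xi)^q-\tfrac12(9\Delta/10)^q.\end{aligned}$$

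Multiplying by $2(10/9)^q$ proves (W2), since $40/9<5$. ∎

### A.3 An explicit formula for Wasserstein metrics

For $\mathbb W_p$, Step 1 can be made explicit. Kantorovich duality [18, Theorem 5.10] provides integrable $\phi,\psi$ with

$$\psi(z')-\phi(z)\le\|z-z'\|^p,\qquad\int\psi\,\mathrm dQ-\int\phi\,\mathrm dP=\mathbb W_p^p(P,Q).$$

The Hopf–Lax midpoint $g(y)=\inf_z\{\phi(z)+2^{p-1}\|y-z\|^p\}$ satisfies

$$\psi(z')-2^{p-1}\|y-z'\|^p\le g(y)\le\phi(z)+2^{p-1}\|y-z\|^p.$$

Integrate these bounds over optimal couplings of $\mu$ with $Q$ and with $P$. This shows that $a_{P,Q}(\mu)=2\int g\,\mathrm d\mu-\int\phi\,\mathrm dP-\int\psi\,\mathrm dQ$ satisfies (7).

## Appendix B. Proofs of the upper bounds

### B.1 Outline of proof

The weight in (5) makes the signal quadratic, and the noise linear, in $\bar\eta_\rho^q(\Upsilon,\Upsilon')$. We use this to bound the error of a single update, uniformly over the previous iterate. The uniformity allows the data to be reused. We then apply (1).

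### B.2 Convergence in a single step

We need the following standard median-of-means bound; see also [6].

**Lemma B.1.** *Let $Y_1,\dots,Y_N$ be i.i.d. with $\|Y_1\|_{L_\beta}\le v$ for some $\beta\in(1,2]$. Let $B\le N$ be odd. With probability at least $1-e^{-B/8}$, the median of the $B$ block averages is within $23\,v\,(B/N)^{1-1/\beta}$ of $\mathbb EY_1$.*

*Proof.* Let $n=\lfloor N/B\rfloor\ge N/(2B)$. For independent centered variables, the von Bahr–Esseen inequality [19] states that $\mathbb E|\sum_iZ_i|^\beta\le2\sum_i\mathbb E|Z_i|^\beta$. By Markov's inequality, a block average differs from $\mathbb EY_1$ by more than $16vn^{-(1-1/\beta)}$ with probability at most $2\cdot8^{-\beta}\le1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $e^{-B/8}$. Finally, $16\sqrt2<23$. ∎

**Lemma B.2.** *Assume (C) and Assumption 3.1. With probability at least $1-\delta_0$, for all $t\ge1$,*

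$$\bar\eta_\rho(\Upsilon_t,\mathcal T^\pi\Upsilon_{t-1})\le8\,\xi(\mathcal M_0)+280\,\sigma(B/N)^{1/\kappa}.$$

*Proof.* By (C) and Assumption 3.1,

$$\eta(\Upsilon(x),\mathcal T^\pi\tilde\Upsilon(x))\le\sigma\quad\text{for all }x\text{ and all }\Upsilon,\tilde\Upsilon\in\mathcal M.\tag{8}$$

This settles the case $B>N$, so assume $B\le N$.

Fix a triple $\Upsilon,\Upsilon',\tilde\Upsilon\in\mathcal M_0$. Put $w(x)=\eta^q(\Upsilon(x),\Upsilon'(x))$ and $u=\|w\|_{L_2(\rho)}=\bar\eta_\rho^q(\Upsilon,\Upsilon')$. By (8), $u$ is finite. Apply (W2) conditionally on $X_1$, and then the Cauchy–Schwarz inequality:

$$\mathbb EY_1\le5^q\,u\,\bar\eta_\rho^q(\Upsilon,\mathcal T^\pi\tilde\Upsilon)-u^2.$$

Let $\beta=\min\{2,r/q\}$, so that $1-1/\beta=q/\kappa$. By (4) and Assumption 3.1, the conditional $L_\beta$ norm of $Y_1$ given $X_1=x$ is at most $2(5\sigma)^qw(x)$. Since $\beta\le2$, it follows that $\|Y_1\|_{L_\beta}\le2(5\sigma)^qu$.

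Set $\lambda=46(5\sigma)^q(B/N)^{q/\kappa}$. Apply Lemma B.1 with a union bound over the $|\mathcal M_0|^3$ triples. With probability at least $1-\delta_0$, every triple satisfies

$$\hat F(\Upsilon,\Upsilon'\mid\tilde\Upsilon)\le\big\{5^q\bar\eta_\rho^q(\Upsilon,\mathcal T^\pi\tilde\Upsilon)+\lambda\big\}\,\bar\eta_\rho^q(\Upsilon,\Upsilon')-\bar\eta_\rho^{2q}(\Upsilon,\Upsilon').\tag{9}$$

Work on this event, and take $\tilde\Upsilon=\Upsilon_{t-1}$. Write $\xi=\xi(\mathcal M_0)$. Choose $\Upsilon^*\in\mathcal M_0$ with $\bar\eta_\rho(\Upsilon^*,\mathcal T^\pi\tilde\Upsilon)\le\xi$, and put $b=(5\xi)^q+\lambda$. Since $bu-u^2\le b^2/4$, (9) gives $\max_{\Upsilon'}\hat F(\Upsilon^*,\Upsilon'\mid\tilde\Upsilon)\le b^2/4$. By (6), the same bound holds with $\Upsilon_t$ in place of $\Upsilon^*$.

The statistic $\hat F$ is antisymmetric, by (W1) and because $B$ is odd. With $u=\bar\eta_\rho^q(\Upsilon^*,\Upsilon_t)$, a second application of (9) yields

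$$u^2-bu\le-\hat F(\Upsilon^*,\Upsilon_t\mid\tilde\Upsilon)=\hat F(\Upsilon_t,\Upsilon^*\mid\tilde\Upsilon)\le b^2/4.$$

Hence $u\le(1+\sqrt2)b/2\le1.21\,b$. Taking $q$-th roots gives

$$\bar\eta_\rho(\Upsilon_t,\Upsilon^*)\le1.21\big\{5\xi+230\,\sigma(B/N)^{1/\kappa}\big\}.$$

The triangle inequality completes the proof. ∎

### B.3 Convergence through multiple steps

*Proof of Theorem 3.4.* Insert Lemma B.2 and Assumption 3.2 into (1). ∎

*Proof of Theorem 3.5.* Let $\epsilon=N^{-1/(\kappa+\alpha)}$. Completeness gives $\xi(\mathcal M_0)\le\epsilon$. The entropy bound gives

$$B\le24\,C_{\rm met}\,\epsilon^{-\alpha}+8\log(1/\delta_0)+2.$$

Apply Theorem 3.4, using the identity $(\epsilon^{-\alpha}/N)^{1/\kappa}=\epsilon$ and the subadditivity of $y\mapsto y^{1/\kappa}$. ∎

*Proof of Corollary 3.6.* Lemma B.2 does not use (S-L), so it applies to $m$. Put $e_t(x)=m(\Upsilon_t(x),\mathcal T^\pi\Upsilon_{t-1}(x))$. As in the preceding proof, with probability at least $1-\delta_0$ we have $\|e_t\|_{L_2(d_\pi)}\le C''N^{-1/(2+\alpha)}$ for all $t$, where $C''$ does not depend on $N$ or $t$. By (8), $e_t\le\sigma$. Since $\delta'\le\delta$ and $2q\delta'\le2$,

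$$\bar\eta_{d_\pi}(\Upsilon_t,\mathcal T^\pi\Upsilon_{t-1})\le C_{\rm surr}\|e_t^\delta\|_{L_{2q}(d_\pi)}+\epsilon_0\le C_{\rm surr}\,\sigma^{\delta-\delta'}\|e_t\|_{L_2(d_\pi)}^{\delta'}+\epsilon_0.$$

Now apply (1). ∎

*Proof of Corollary 3.7.* Write $\Psi=\Psi_\pi(R,S',\tilde\Upsilon)$. Jensen's inequality and completeness give

$$\mathbb E\Big\{\Big(\int\|z\|^p\,\mathrm d\Psi\Big)^{r/p}\Bigm|X=x\Big\}\le\int\|z\|^r\,\mathrm d\big(\mathcal T^\pi\tilde\Upsilon(x)\big)\le M_r^r.$$

Also $\mathbb W_p(\Upsilon(x),\Psi)\le M_r+(\int\|z\|^p\,\mathrm d\Psi)^{1/p}$. Thus Assumption 3.1 holds with $\sigma=2M_r$.

Completeness also bounds the conditional $L_r$ norm of the reward by $(1+\gamma)M_r$. The distribution $(\mathcal T^\pi)^t\Upsilon_0(x)$ is the law of $\sum_{h<t}\gamma^hR_h+\gamma^tZ_t$, where $\|Z_t\|_{L_r}\le M_r$. These variables have $L_r$ norm at most $M_r$, and they converge in $L_r$ to the return. Hence $\overline{\mathbb W}_{p,d_\pi}(\Upsilon_0,\Upsilon_\pi)\le2M_r$.

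Finally, $\zeta\le\sqrt\gamma$ implies $1-\zeta\ge(1-\gamma)/2$ and $\zeta^T\le1/N$. Apply Theorem 3.5. ∎

## Appendix C. Proofs of the lower bounds

In this appendix, $\delta_z$ denotes the point mass at $z$, and $\mathbf e$ is a fixed unit vector.

### C.1 Layered problems

All constructions have finitely many states and one action. Take a finite set of *cells* with probability weights $\omega$. Take also a finite family $\Theta$ of maps from cells to laws, with a distinguished member $\theta^*$. There are four kinds of states.

- An absorbing state $\dagger$ pays zero.
- For finitely many laws $Q$, an *exit state* $y_Q$ pays $Z/\gamma$ with $Z\sim Q$ and moves to $\dagger$.
- A *cell* $x$ either pays a reward and moves to $\dagger$, or pays zero and moves to a random exit state. The transition is chosen so that the return law is $\theta^*(x)$.
- For each cell $x$, an *entry state* $\bar x$ pays zero and moves to $x$.

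Set $\rho(x)=\rho(\bar x)=\omega(x)/2$. The model consists of the maps $\Upsilon_{\theta,\theta'}$, for $\theta,\theta'\in\Theta$, given by

$$\Upsilon_{\theta,\theta'}(x)=\theta(x),\qquad\Upsilon_{\theta,\theta'}(\bar x)=(g_{0,\gamma})_\#\theta'(x).$$

At $\dagger$ and at the exit states, every member equals the true return law. We use four facts.

1. We have $\mathcal T^\pi\Upsilon_{\theta,\theta'}=\Upsilon_{\theta^*,\theta}$, so the model is complete.
2. We have $d_\pi(\bar x)=0$ and $d_\pi(x)=(1-\gamma)\omega(x)/2\le\rho(x)$. The members of the model agree at all other states. Hence coverage holds with $C_{\rm cover}=1$.
3. The number $\mathcal N(\epsilon)$ is at most the square of the corresponding covering number of $\Theta$.
4. The objective (2) is a sum of cell terms, which involve only $\theta$, and entry terms, which involve only $\theta'$. The backups at cells do not depend on the previous iterate, and a move to $y_Q$ has backup $Q$. Hence FDE chooses $\theta$ to minimize the sum of the cell terms.

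The divergence is never evaluated at the return laws of $\dagger$ or of the exit states, since these states have $\rho$-mass zero.

### C.2 Proof of Theorem 3.8

We use Assouad's method. Put $\epsilon=(32N)^{-1/(\kappa+\alpha)}$ and $K=\lfloor\epsilon^{-\alpha}/2\rfloor$. For large $N$, we have $K\ge\epsilon^{-\alpha}/4$ and $\epsilon^p\le1/2$. Define two laws as follows.

- If $r\ge2p$, then $\kappa=2p$. Let $Q_0=\frac12\delta_0+\frac12\delta_{\mathbf e}$ and $Q_1=(\frac12-\epsilon^p)\delta_0+(\frac12+\epsilon^p)\delta_{\mathbf e}$.
- If $r<2p$, then $1/\kappa=1/p-1/r$. Let $Q_0=\delta_0$ and $Q_1=(1-\epsilon^\kappa)\delta_0+\epsilon^\kappa\delta_{\epsilon^{-\kappa/r}\mathbf e}$.

In both cases, the $r$-th moments are at most 1 and $\mathbb W_p(Q_0,Q_1)=\epsilon$. Also $H^2(Q_0,Q_1)\le4\epsilon^\kappa$, where $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$.

Take $K$ equally weighted cells and $\Theta=\{Q_0,Q_1\}^K$. Cell $x$ pays a reward with law $\theta^*(x)$ and moves to $\dagger$. The model has diameter $\epsilon$, and $\log|\mathcal M|=K\log4\le\epsilon^{-\alpha}$. Thus each choice of $\theta^*$ gives a problem in $\mathfrak I$, and all these problems share $\pi$, $\rho$ and $\mathcal M$.

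Suppose two choices of $\theta^*$ differ in one cell. The laws of their samples then satisfy

$$H^2\le N\cdot\frac{4\epsilon^\kappa}{2K}\le8N\epsilon^{\kappa+\alpha}=\frac14,$$

so their total variation distance is at most $1/2$.

Given an estimator, label each cell by whichever of $Q_0,Q_1$ is nearer to $\hat\Upsilon(x)$ in $\mathbb W_p$. Under the uniform prior on $\theta^*$, each label is wrong with probability at least $1/4$. The fraction of wrong labels lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. A wrong label implies an error of at least $\epsilon/2$ at that cell. On this event, fact 2 gives

$$\overline{\mathbb W}_{p,d_\pi}(\hat\Upsilon,\Upsilon_\pi)\ge\frac\epsilon2\Big(\frac{1-\gamma}{16}\Big)^{1/(2p)}.\qquad∎$$

### C.3 Proof of Theorem 3.9

**Outline of proof.** We restrict $\mathfrak d$ to a $k$-dimensional cube of laws, and let $G$ measure its largest curvature along a coordinate. A small change in all coordinates costs little relative to $G$, although it is comparatively large in $\mathbb W_p$. A change in one coordinate is small in $\mathbb W_p$, yet it lowers the empirical loss by order $G$ per observation with constant probability. We build a model in which the second change is available only together with the first. The unknown quantity $G$ then cancels.

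For a large integer $k$ to be chosen, set

$$c_1=144^{-2}e^{-8},\qquad c_2=\frac{c_1}{3072},\qquad\tau=\sqrt{\frac{c_2}{8k}}\le\frac18,\qquad h=\frac{\gamma}{8\sqrt d}\,k^{-1/d}.$$

**Step 1: A cube of laws.** Take a cubic grid with spacing $h$, a corner at the origin, and $2\lceil k^{1/d}\rceil$ points per side. It lies in the ball of radius $\gamma/2$. It contains $k$ disjoint pairs $(z_{i,0},z_{i,1})$ of adjacent points. Choose $\nu_{i,b}$ in the domain of $\mathfrak d$ with $\mathbb W_r(\nu_{i,b},\delta_{z_{i,b}})\le\iota$. For $u\in[0,1]^k$, define

$$P_u=\frac1k\sum_{i=1}^k\{(1-u_i)\nu_{i,0}+u_i\nu_{i,1}\}.$$

Let $\mathbb P_u$ be the corresponding distribution of the label $(i,b)$, with expectation $\mathbb E_u$.

If the $\nu_{i,b}$ are exactly the point masses, then transporting $P_u$ to $P_v$ must move mass $\|u-v\|_1/k$ over distance at least $h$. Moving mass within the pairs achieves this. In general, the triangle inequality gives

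$$\big|\mathbb W_p(P_u,P_v)-h(\|u-v\|_1/k)^{1/p}\big|\le2\iota.\tag{10}$$

Call $(w,w')$ an *edge* if both points lie in $[1/4,3/4]^k$ and they differ only in one coordinate $i$, with $w_i=1/4$ and $w_i'=3/4$. By (10), we can choose $\iota\le\gamma/2$ so small that:

- $\mathbb W_p(P_u,P_v)\le2h$ for all $u,v$;
- $0<\mathbb W_p(P_w,P_{w'})\le hk^{-1/p}$ for every edge;
- $\mathbb W_p(P_u,P_v)\ge h\tau^{1/p}/2$ whenever $|u_i-v_i|=\tau$ for all $i$.

The function $\varphi(u)=\Phi(P_u)$ is finite and convex on $[0,1]^k$. Put $D_i(v)=k^{-1}\int\Phi^*(P_v)\,\mathrm d(\nu_{i,1}-\nu_{i,0})$. By (3),

$$\mathfrak d(P_v,P_u)=\varphi(u)-\varphi(v)-\langle D(v),u-v\rangle,$$

so $D(v)$ is a subgradient of $\varphi$ at $v$. For an edge in direction $i$, define

$$J(w,w')=\mathfrak d(P_w,P_{w'})+\mathfrak d(P_{w'},P_w)=\tfrac12\{D_i(w')-D_i(w)\}.$$

Let $G$ be the supremum of $J$ over all edges. It is finite, because subgradients are bounded on compact subsets of $(0,1)^k$. It is positive by strict convexity. Fix an edge $(w,w')$ with $J(w,w')\ge G/2$.

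**Step 2: A cheap change in all coordinates.**

**Lemma C.1.** *There are $u,v\in[1/4,3/4]^k$ such that $|u_i-v_i|=\tau$ for all $i$ and $\mathfrak d(P_v,P_u)\le4k\tau^2G$.*

*Proof.* Let $\chi$ be a vector of independent random signs. For fixed $v$, the linear term in the divergence averages to zero, so

$$\mathbb E\,\mathfrak d(P_v,P_{v+\tau\chi})=\mathbb E\varphi(v+\tau\chi)-\varphi(v).$$

Let $V$ be uniform on $[3/8,5/8]^k$ and independent of $\chi$. It suffices to show that $\mathbb E\{\varphi(V+\tau\chi)-\varphi(V)\}\le4k\tau^2G$.

Add the perturbations $\tau\chi_i$ one coordinate at a time. At step $i$, condition on everything except $(V_i,\chi_i)$. Let $\psi$ be the restriction of $\varphi$ to the resulting line in direction $i$. The other coordinates lie in $[1/4,3/4]$. By the definition of $G$, the second derivative measure $\psi''$ therefore gives mass at most $2G$ to $(1/4,3/4)$. For $t\in[3/8,5/8]$,

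$$\psi(t+\tau)+\psi(t-\tau)-2\psi(t)=\int_{(1/4,3/4)}(\tau-|y-t|)_+\,\psi''(\mathrm dy).$$

The integral of the right side over $t$ is at most $2G\tau^2$. Since $V_i$ has density 4, the expected increment at step $i$ is at most $4\cdot\frac12\cdot2G\tau^2$. Summing over $i$ proves the lemma. ∎

**Step 3: A profitable change in one coordinate.** For a label $a$, put

$$g(a)=\mathfrak d(P_w,\nu_a)-\mathfrak d(P_{w'},\nu_a).$$

**Lemma C.2.** *Let $k\le m\le6k$, and let $a_1,\dots,a_m$ be i.i.d. from $\mathbb P_w$. Then $\sum_jg(a_j)\ge kG/48$ with probability at least $c_1$.*

*Proof.* By (3), the map $Q\mapsto\mathfrak d(P_w,Q)-\mathfrak d(P_{w'},Q)$ is affine. Hence

$$\mathbb E_{w'}g=\mathfrak d(P_w,P_{w'})\ge0,\qquad\mathbb E_wg=-\mathfrak d(P_{w'},P_w).$$

If $i$ is the direction of the edge, then

$$\frac{g(i,1)-g(i,0)}{2k}=\mathbb E_{w'}g-\mathbb E_wg=J(w,w')\ge\frac G2.$$

We first sample the labels from $\mathbb P_{w'}$. Let $\bar g=g-\mathbb E_{w'}g$ and $\varsigma^2=\mathbb E_{w'}\bar g^2$. The last display gives $\max|\bar g|\ge kG/2$. Every label has probability at least $1/(4k)$, so $\max\bar g^2\le4k\varsigma^2$. Consequently,

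$$\varsigma^2\ge kG^2/16,\qquad\mathbb E_{w'}\bar g^4\le4k\varsigma^4.$$

The variable $Z=\sum_j\bar g(a_j)/(\varsigma\sqrt m)$ has mean 0, variance 1 and $\mathbb EZ^4\le3+4k/m\le7$. Hölder's inequality gives $\mathbb E|Z|\ge7^{-1/2}$, so $\mathbb EZ_+\ge1/6$. The Cauchy–Schwarz inequality gives $\mathbb EZ_+\le1/12+\mathbb P(Z\ge1/12)^{1/2}$. Thus the event $E=\{Z\ge1/12\}$ has probability at least $1/144$. On $E$,

$$\sum_jg(a_j)\ge\varsigma\sqrt m/12\ge kG/48.$$

It remains to change the sampling distribution. A direct calculation gives $\sum_a\mathbb P_{w'}(a)^2/\mathbb P_w(a)=1+4/(3k)$. By the Cauchy–Schwarz inequality,

$$144^{-2}\le\mathbb P_{w'}^{\otimes m}(E)^2\le\mathbb P_w^{\otimes m}(E)\Big(1+\frac4{3k}\Big)^m\le e^8\,\mathbb P_w^{\otimes m}(E).\qquad∎$$

**Step 4: The problem.** Choose

$$k=\big\lceil n^{1/(1+\alpha/d+\alpha/p)}\big\rceil,\qquad K=\lfloor n/(8k)\rfloor.$$

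Both tend to infinity with $n$, and $K\ge n/(16k)$ for large $n$. Use cells $x_0,\dots,x_K$, with $\omega(x_0)=1/2$ and $\omega(x_j)=1/(2K)$ for $j\ge1$. Take $u,v$ from Lemma C.1.

Cell $x_0$ moves deterministically to $y_{P_u}$. Every other cell moves to $y_{\nu_a}$, where $a\sim\mathbb P_w$. Thus $\theta^*(x_0)=P_u$, and $\theta^*(x_j)=P_w$ for $j\ge1$. The family $\Theta$ consists of $\theta^*$ and the maps $\theta_I$, for $I\subseteq\{1,\dots,K\}$, defined by

$$\theta_I(x_0)=P_v,\qquad\theta_I(x_j)=\begin{cases}P_{w'},&j\in I,\\P_w,&j\in\{1,\dots,K\}\setminus I.\end{cases}$$

We check that this problem belongs to $\mathfrak I$. Each $\nu_a$ has $L_r$ norm at most $\gamma$, so $M_r\le1$. For the entropy there are three ranges.

- If $\epsilon\ge2h$, then $\mathcal N(\epsilon)=1$.
- If $hk^{-1/p}\le\epsilon<2h$, then $\{\theta^*,\theta_\emptyset\}$ is a net of $\Theta$. Hence $\log\mathcal N(\epsilon)\le\log4\le(2h)^{-\alpha}\le\epsilon^{-\alpha}$ for large $n$.
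- If $\epsilon<hk^{-1/p}$, then $\log\mathcal N(\epsilon)\le2\log(2^K+1)\le n/k\le k^{\alpha/d+\alpha/p}\le\epsilon^{-\alpha}$.

**Step 5: FDE rejects the truth.** For $j\ge1$, the number $n_j$ of observations at $x_j$ is binomial with mean $n/(4K)\in[2k,4k]$. By Chebyshev's inequality, $\mathbb P(n_j\notin[k,6k])\le2/k$. By Markov's inequality, at least $K/2$ cells have $n_j\in[k,6k]$, except on an event of probability at most $4/k$.

Let $I$ be the set of indices $j\ge1$ for which the labels observed at $x_j$ satisfy $\sum g(a)\ge kG/48$. Conditionally on $X_1,\dots,X_n$, the labels are independent. By Lemma C.2 and Hoeffding's inequality, $|I|\ge c_1K/4$ with probability tending to one. The convergence is uniform in $\mathfrak d$.

On this event, compare the cell terms of the objective at $\theta^*$ and at $\theta_I$. Passing to $\theta_I$ lowers the total at $x_1,\dots,x_K$ by at least

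$$\frac{c_1K}4\cdot\frac{kG}{48}\ge c_2nG.$$

Every backup at $x_0$ equals $P_u$. The total at $x_0$ therefore rises by at most

$$n\,\mathfrak d(P_v,P_u)\le4nk\tau^2G=c_2nG/2.$$

Hence $\theta^*$ is not a minimizer. All other members of $\Theta$ equal $P_v$ at $x_0$, so fact 4 gives $\Upsilon_T(x_0)=P_v$. By fact 2,

$$\overline{\mathbb W}_{p,d_\pi}(\Upsilon_T,\Upsilon_\pi)\ge\Big(\frac{1-\gamma}4\Big)^{1/(2p)}\frac{h\tau^{1/p}}2=c_3\,k^{-1/d-1/(2p)},$$

where $c_3>0$ depends only on $(d,p,\gamma)$. Substituting the value of $k$ proves the theorem, because

$$\frac{1/d+1/(2p)}{1+\alpha/d+\alpha/p}=\frac{d+2p}{2(pd+\alpha d+\alpha p)}.\qquad∎$$

### C.4 Proof of Proposition 3.10

Let $\lambda=\mathfrak d(\delta_0,\delta_{\mathbf e})>0$. Let $\Lambda<\infty$ bound $\mathfrak d(\delta_z,\delta_{z'})$ for $z,z'$ in the unit ball. Use the cube of Appendix C.3 with exact point masses and $k=\lfloor n\Lambda/\lambda\rfloor+1$. Put $v=(1/2,\dots,1/2)$. If $u$ is uniform on $\{0,1\}^k$, the cross terms in the squared MMD have mean zero, so $\mathbb E\,\mathfrak d(P_v,P_u)\le\Lambda/(4k)$. We can therefore fix $u\in\{0,1\}^k$ with

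$$n\,\mathfrak d(P_v,P_u)<\lambda/4,\qquad\mathbb W_p(P_u,P_v)=2^{-1/p}h.$$

Write $Q_t=(1-t)\delta_0+t\delta_{\mathbf e}$, and use two equally weighted cells. Cell $x_0$ moves to $y_{P_u}$. Cell $x_1$ pays $b\,\mathbf e$, where $b$ is a fair bit, and moves to $\dagger$. Let $\Theta$ consist of $\theta^*=(P_u,Q_{1/2})$ and $\theta_1=(P_v,Q_{1/2+n^{-1/2}})$. The model has four members and its diameter tends to zero. Hence the problem belongs to $\mathfrak I$ for large $n$.

We have $\mathfrak d(Q_t,\delta_{b\mathbf e})=\lambda(t-b)^2$. Suppose $x_1$ is observed $n_1$ times, with bits $b_j$. Passing from $\theta^*$ to $\theta_1$ lowers the loss at $x_1$ by

$$\lambda\Big\{\frac2{\sqrt n}\sum_{j=1}^{n_1}\Big(b_j-\frac12\Big)-\frac{n_1}n\Big\}.$$

Since $\rho(x_1)=1/4$, the expression in braces converges in law to a normal variable with mean $-1/4$ and variance $1/4$. The probability that it exceeds $1/4$ therefore tends to $0.158\ldots>1/7$. On that event, the gain at $x_1$ exceeds the cost at $x_0$, and FDE selects $\theta_1$. Its error is then at least $((1-\gamma)/4)^{1/(2p)}\,2^{-1/p}h$, which is at least $c_*n^{-1/d}$. ∎
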